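# Steady-State Estimation with Rare Resets: Error Logarithmic in the Relaxation Time for Finite Chains with Few Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an irreducible Markov chain on $s$ states, not necessarily reversible, that is available only through simulation. Suppose that its positive transition probabilities are at least $p$, that its relaxation time is $\tau$, and that at most $k$ disjoint sets can retain it for $L$ steps with probability above $1/2$. We show that with $N$ resets spaced $L$ transitions apart, a weighted running average estimates any stationary average to within $O(k\log(2+\tau)/\sqrt{pN})$ standard deviations, plus a term of order $1/N$ that is nearly linear in $s$. One reset law serves all observables, and the scheme learns it without being given the clusters. For fixed $p$ and large $\tau$, no reset rule or estimator improves the leading term in the worst case. A linear cost in $s$ is also unavoidable.

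**Keywords:** Markov Chain Monte Carlo · Rare resets · Metastability · Poisson equation · Sample complexity · Minimax lower bounds

## 1 Introduction

We show that well placed resets remove most of the statistical cost of metastability. Without resets, estimating a stationary average to within $\epsilon$ standard deviations can take order $\tau/\epsilon^2$ transitions, where $\tau$ is the relaxation time. Suppose the chain has $s$ states, positive transition probabilities at least $p$, and at most $k$ clusters on the time scale $L$. We give a scheme that resets the chain after every $L$ transitions and needs

$$O\!\left(\frac{k^2\log^2(2+\tau)}{p\,\epsilon^2}\right)$$

resets, plus a term of order $s/\epsilon$. The coefficient of the latter is polynomial in $k$, $L$, $1/p$ and $\log(2+\tau/\pi_{\min})$, where $\pi_{\min}$ is the least stationary probability.

Section 2 states the underlying variance bound, which does not involve $s$. Section 3 gives the scheme and its finite time guarantee. Section 4 gives lower bounds, Section 5 treats two variants, and Section 6 lists open questions. The main proofs are in the Appendix.

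The question comes from Borkar and Chaudhuri [3]. They proved that resets of vanishing frequency preserve ergodic averages, and observed speed-ups on clustered graphs. Their error bound deteriorates with the eigenvalues near one that the clusters produce. They expected a good reset mechanism to do much better, and left its rate open. We determine this rate when both the reset law and the weights in the average may be chosen.

The closest earlier work concerns the weighted ensemble method. Aristoff and Zuckerman [2] expressed the best allocation of simulation effort through the Poisson equation. Webber, Aristoff and Simpson [18] identified the optimal asymptotic variance for a given observable (see also [1], and [16] for adaptive restarts in Markov state models). Our variance functional is of the same kind. These works exhibit large gains in examples, but we know of no published bound on the optimum in terms of the number of clusters of a general chain.

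Other guarantees depend linearly on a global time scale, or cost a large power of $s$, or use more information. Along a single trajectory the plain average is already efficient [7]. With resets at every step, the bounds for average reward problems are linear in the mixing time or in the span of the Poisson solution [17,19]. Entrywise perturbation theory [14] avoids the mixing time, but its direct use takes about $s^3/(p\epsilon^2)$ samples. The results of [5,12] use evaluations of the target density, and those of [9] start from stationary samples.

The present results add the following.

- The leading term is free of $s$, only logarithmic in $\tau$, and optimal in the worst case for fixed $p$ and large $\tau$.
- The resets occur at predetermined, widely spaced times, and a single reset law works for all observables.
- Neither reversibility nor a description of the clusters is needed.

There is a price. Unlike [3], the scheme has a pilot phase that visits every state, followed by an off-line computation, and its average is weighted. We count transitions, not arithmetic operations. The scheme is therefore meant for chains whose transition probabilities cannot simply be read off.

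Several ideas in the proofs are borrowed. Approximating a function by a few levels comes from the improved Cheeger inequality [10]. The passage from one observable to all of them is the Gaussian argument behind the little Grothendieck theorem and Maurey's factorization [15]. The estimator has the doubly robust form familiar from [8]. The analysis of the pilot uses a martingale in random order, in the spirit of [11].

## 2 A Variance Bound

This section states the main structural result and a spectral corollary.

Let $P$ be an irreducible stochastic matrix on $S$, $|S|=s\ge2$, with stationary distribution $\pi$. Write $\pi(g)=\sum_x\pi(x)g(x)$, $\|g\|_1=\pi(|g|)$ and $\sigma(g)^2=\mathrm{Var}_\pi(g)$. The symbols $\mathbb P_\pi,\mathbb E_\pi$ refer to the stationary chain $\{X_t\}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Fix an integer $L\ge1$. Call a nonempty set $A\subset S$ a *trap* if

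$$\mathbb P_\pi(X_1,\dots,X_L\in A\mid X_0\in A)>\tfrac12. \tag{1}$$

We describe the chain by three numbers $p,k,\tau$.

**(A1)** Every positive entry of $P$ is at least $p$.

**(A2)** There are no $k+1$ pairwise disjoint traps.

**(A3)** $\sigma(f)^2\le\tau\,\mathcal E(f)$ for all $f$, where

$$\mathcal E(f):=\pi\big(f\,(I-P)f\big)=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(y)-f(x))^2 .$$

Every irreducible chain satisfies these for suitable values. We call the least admissible $\tau$ the relaxation time. For reversible $P$ it equals $1/(1-\lambda_2)$. In general it is at most $32t_{\rm mix}^2$, by Cheeger's inequality and the bottleneck bound [13]. Put

$$K(H):=1+k\log(1+H/L),\qquad K:=K(\tau),\qquad K_*:=K(\tau/\pi_{\min}).$$

A *run* consists of a reset followed by $L$ transitions. If the reset state has law $q$, the mean occupation law of the run is

$$\mu_q:=\frac1L\sum_{t=0}^{L-1}qP^t .$$

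We use reset laws in $\mathcal Q:=\{q:q\ge\pi/2\}$, so that $\mu_q\ge\pi/2$. For $g:S\to\mathbb R$, let $h_g$ solve the Poisson equation $h_g-Ph_g=g-\pi(g)$ with $\pi(h_g)=0$. Let $v_g(x)^2$ be the variance of $h_g$ under $P(x,\cdot)$.

If $P$ is changed to $P'$, then to first order $\pi(g)$ changes by $\pi((P'-P)h_g)$. One run measures this quantity through the statistic

$$Y=\frac1L\sum_{t=0}^{L-1}\frac{\pi(X_t)}{\mu_q(X_t)}\big(h_g(X_{t+1})-Ph_g(X_t)\big).$$

Its summands are martingale differences, so its variance is

$$W(g,q):=\frac1L\sum_x\frac{\pi(x)^2v_g(x)^2}{\mu_q(x)}. \tag{2}$$

For $q=\pi$, the variance per transition $LW(g,\pi)=\pi(v_g^2)$ is the asymptotic variance of ordinary MCMC. For a reversible chain and the worst $g$, it equals $\sigma(g)^2(1+\lambda_2)/(1-\lambda_2)$.

**Theorem 1.** *Under (A1)–(A3), there is a reset law $q\in\mathcal Q$ such that*

$$W(g,q)\le \frac{CK^2}{p}\,\sigma(g)^2\qquad\text{for every } g:S\to\mathbb R .$$

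Condition (A2) can be checked spectrally. Let $0=\gamma_1<\gamma_2\le\dots\le\gamma_s$ be the singular values of $I-P$ on $L^2(\pi)$. For reversible $P$ these are the numbers $1-\lambda_j$.

**Corollary 1.** *Let $1\le j<s$. If $L\ge8/\gamma_{j+1}$, then (A2) holds with $k=3j$. Consequently, under (A1) and (A3) and with $L=\lceil8/\gamma_{j+1}\rceil$, some $q\in\mathcal Q$ satisfies*

$$L\,W(g,q)\le \frac{Cj^2\log^2(2+\tau)}{p\,\gamma_{j+1}}\,\sigma(g)^2\qquad\text{for every } g .$$

Thus the variance per transition is governed by the gap above the slow modes, and the slow modes themselves enter only through their number and a logarithm. By Cauchy–Schwarz, $\pi(v_g)^2\le LW(g,q)$. The same bound therefore holds for $\pi(v_g)^2$, the optimal weighted ensemble variance of [18].

The result also indicates where to reset. If $q\le M\pi$, then $\mu_q\le M\pi$ and $W(g,q)\ge W(g,\pi)/M$. Resetting to typical states of a few large clusters can thus reduce (2) only by a bounded factor. The proof finds at most $k$ values around which $h_g$ concentrates, and favors the states at which $h_g$ is far from all of them. In a clustered chain these are typically the states on the routes between clusters.

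## 3 Application to Steady-State Simulation

The law in Theorem 1 depends on the unknown $P$. Algorithm 1 learns it from a pilot phase. A hat denotes a quantity of Section 2 computed for the matrix $\hat P$.

---

**Algorithm 1.** Estimation with learned resets. Inputs: $S$, $L$, $N$.

1. Set $n=\lfloor N/(2s)\rfloor$. Make $n$ runs from each $x\in S$, and let $\hat P(x,\cdot)$ be the empirical law of their first transitions. If $\hat P$ is not irreducible, return $0$.
2. Let $\hat q$ minimize $\max_{\hat\sigma(g)=1}\hat W(g,q)$ over $q\ge\hat\pi/2$. Set $\omega=\hat\pi/\hat\mu_{\hat q}$.
3. Make $N'=N-sn$ runs $(X^i_0,\dots,X^i_L)$, with reset states drawn independently from $\hat q$.
4. For any observable $g$, return
$$\hat\theta(g)=\hat\pi(g)+\frac1{N'L}\sum_{i=1}^{N'}\sum_{t=0}^{L-1}\omega(X^i_t)\big(\hat h_g(X^i_{t+1})-\hat P\hat h_g(X^i_t)\big).$$

---

The algorithm does not use $p$, $k$ or $\tau$, and its trajectory does not depend on $g$. Step 2 is a convex program. In Step 1 the states may be served in order of discovery, with output $0$ if some state is never discovered. Every reset is then to a state already visited.

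For $\delta\in(0,1)$, put

$$\ell:=\log(2s/\delta),\qquad N_0:=\frac{s\,L(L+K_*)\,\ell^2}{p}.$$

The first result shows that a pilot of nearly linear size determines every stationary probability to small relative error.

**Theorem 2.** *Assume (A1)–(A3). Let $\hat P$ be formed from $n\ge CN_0/s$ independent transitions out of each state. With probability at least $1-\delta$, $\hat P$ is irreducible and, for all $x,y$,*

$$|\hat P(x,y)-P(x,y)|\le C\sqrt{\frac{\ell}{pn}}\,P(x,y),\qquad \Big|\log\frac{\hat\pi(x)}{\pi(x)}\Big|\le C\ell\sqrt{\frac{LK_*}{pn}}. \tag{3}$$

**Theorem 3.** *Assume (A1)–(A3), and let $N\ge CN_0$. With probability at least $1-\delta$, the pilot of Algorithm 1 is such that, for every $g$,*

$$\mathbb E\Big[\big(\hat\theta(g)-\pi(g)\big)^2\,\Big|\,\text{pilot}\Big]^{1/2}\le CK\sigma(g)\left(\frac1{\sqrt{pN}}+\frac{N_0}{N}\right). \tag{4}$$

Chebyshev's inequality now gives the sample complexity.

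**Corollary 2.** *Assume (A1)–(A3), and take $\delta=1/20$ and $0<\epsilon\le1$. If*

$$N\ge C\left(\frac{K^2}{p\epsilon^2}+\frac{KN_0}{\epsilon}\right),$$

*then for each $g$ we have $|\hat\theta(g)-\pi(g)|\le\epsilon\sigma(g)$ with probability at least $9/10$.*

Once $N$ is large, each reset is therefore worth an independent sample from $\pi$, up to a factor $CK^2/p$.

## 4 Worst Case Examples

A *scheme* is any procedure that makes $N$ runs of $L$ transitions and then outputs an estimate. It may choose each reset state anywhere in $S$, using all earlier observations and additional randomness.

**Theorem 4.** *(a) Let $k\ge2$, $L,N\ge1$, $0<p\le1/8$ and $\tau\ge(kL/p)^{36}$. There are two chains on a common state space satisfying (A1)–(A3), and a function $g$ with $|g|\le1$, such that every scheme errs by at least*

$$c\,\min\left\{1,\ \frac{k\log\tau}{\log(1/p)\sqrt{pN}}\right\}$$

*with probability at least $1/4$ on one of them.*

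*(b) Let $d\ge1$, $2^d\ge L$ and $s=2^{d+2}-2$. There is a family of chains on $s$ states with $\pi_{\min}\ge s^{-2}$, satisfying (A1)–(A3) with $p=1/4$, $k=2$ and $\tau=4s^3$, and an indicator function $g$, with the following property. Every scheme with $N\le s/32$ errs by at least $1/6$ with probability at least $1/4$ on one of them.*

In the range of part (a), $K$ is of order $k\log\tau$. The leading term in (4) is therefore optimal there up to a factor $C\log(1/p)$, and up to a constant when $p$ is fixed. In part (b), $K_*=O(\log s)$, so for fixed $L$ the dependence of $N_0$ on $s$ is optimal up to logarithms.

### 4.1 Ladders

For part (a), take hubs $1,\dots,k$ and an even integer $m$. From each hub to each adjacent hub there is a one-way ladder with $m$ rungs. At a hub, the chain enters the first rung of each outgoing ladder with probability $1/4$, and otherwise stays. At a rung it either climbs or falls back to the hub where the ladder starts. Climbing from rung $m$ leads to the next hub.

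The climbing probability is $2p$, except on rungs $m/2+1,\dots,m$ of the ladders from $i$ to $i+1$, where it is $2pe^{\pm\alpha}$. The two signs give the two chains. Set $g=\mathrm{sign}(i-\frac{k+1}2)$ at hub $i$, and $g=0$ on the rungs.

### 4.2 Trees

For part (b), take two complete binary trees of depth $d$. From a vertex that is not a leaf, the chain moves to each child with probability $1/4$ and to its own root with probability $1/2$. From a leaf it moves to its own root. The exception is one marked leaf in each tree $i\in\{1,2\}$, from which it moves to the other root with probability $r_i$ and to its own root otherwise.

The family consists of all choices of marked leaves, with $(r_1,r_2)=(1/4,1/2)$ or $(1/2,1/4)$. The function $g$ is the indicator of the first tree.

## 5 Variants of the Scheme

### 5.1 Increasingly Rare Resets

Take any deterministic schedule whose gaps tend to infinity, and fix a horizon $t$. Apply Algorithm 1 to the first $L$ transitions in each gap longer than $L$. Theorem 3 holds with $N$ the number of such gaps completed by time $t$.

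For the schedule of [3], the $j$-th gap is of order $\log j$, so $N$ is of order $t/\log t$. The leading error term is then of order $K\sigma(g)\sqrt{\log t/(pt)}$. This is below the rate $\sigma(g)\sqrt{\tau/t}$ as long as $\log t$ is small compared with $p\tau/K^2$.

### 5.2 Rare Events

Suppose only $\pi(B)$ is wanted, for a nonempty set $B$. In Step 2, minimize $\hat W(\mathbf 1_B,q)$ instead. Under the assumptions of Theorem 3, the bound (4) then holds for $g=\mathbf 1_B$ with $K\sigma(g)$ replaced by $K(\tau/\pi(B))\,\pi(B)$. The leading term of the *relative* error is thus logarithmic in both $\tau$ and $1/\pi(B)$. This is proved together with Theorem 3.

## 6 Conclusions and Open Questions

For finite chains with few clusters and transition probabilities bounded below, suitable resets reduce the dependence of the variance on the relaxation time from linear to squared logarithmic. No scheme does better in the worst case.

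We have not closed the factor $\log(1/p)$ between Theorems 3 and 4, nor optimized the powers of $L$ and $K_*$ in $N_0$. Theorem 1 is free of $s$, but Theorem 4(b) shows that exploiting it is not. It would be useful to find structural assumptions under which a good reset law can be learned without visiting every state.

## A Appendix

We use two classical inequalities for a martingale $\{M_i\}$ with $M_0=0$ and finitely many steps.

- **Davis [4].** $\mathbb E\max_i|M_i|\le C\,\mathbb E\big(\sum_i(M_i-M_{i-1})^2\big)^{1/2}$.
- **Freedman [6].** If the increments are bounded in absolute value by $a$ and their conditional variances sum to at most $b$, then $\mathbb P(\max_i|M_i|\ge t)\le2\exp(-t^2/(2b+2at))$.

Call a set a *strong trap* if (1) holds with $3/4$ in place of $1/2$. Lemma 1 and Theorem 1 will be proved under the following consequence of (A2).

**(A2′)** There are no $k+1$ pairwise disjoint strong traps.

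If $\pi(g)=0$, then $\mathcal E(h_g)=\pi(gh_g)\le\sigma(g)\sqrt{\tau\mathcal E(h_g)}$ by (A3). Hence

$$0\le\pi(gh_g)\le\tau\sigma(g)^2. \tag{5}$$

**Lemma 1.** *Assume (A1) and (A2′). Let $\pi(g)=0$, $\|g\|_1\le1$, $h=h_g$ and $\pi(gh)\le H$. Put*

$$f(x):=\pi(x)\sum_yP(x,y)|h(y)-h(x)|.$$

*Then:*

*(i) $f(x)\le1$ for all $x$;*

*(ii) $\sum_xf(x)\le CLK(H)$;*

*(iii) $W(g,q)\le CK(H)^2/p$ for some $q\in\mathcal Q$.*

**Proof.** For the stationary chain, write

$$h_t=h(X_t),\qquad\Delta_t=h_{t+1}-h_t,\qquad R=\max_{0\le t\le L}|h_t-h_0|.$$

*Step 1: $h$ stays near $k$ levels.* Consider the closed intervals $I$ with endpoints in $h(S)$, single points included, for which $h^{-1}(I)$ is a strong trap. This family is finite. It is nonempty because $S$ is a strong trap, and by (A2′) it has no $k+1$ disjoint members.

Select the smallest right endpoint, delete the intervals containing it, and repeat. The intervals whose endpoints are selected are disjoint. We obtain a set $Z$ with $1\le|Z|\le k$ that meets every member of the family. Consequently, if any interval $I$ avoids $Z$, then $h^{-1}(I)$ is not a strong trap.

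Let $D=\mathrm{dist}(h_0,Z)$. For $r>0$, the set $\{y\in\mathbb R:\mathrm{dist}(y,Z)>r\}$ is a finite union of disjoint open intervals that avoid $Z$. Given that $h_0$ lies in one of them, $h_t$ leaves that interval by time $L$ with probability at least $1/4$. Leaving it forces $R\ge D-r$. Hence

$$\tfrac14\,\mathbb P_\pi(D>r)\le\mathbb P_\pi(D-R\le r<D).$$

Integrating over $r>0$ gives

$$\mathbb E_\pi D\le4\,\mathbb E_\pi R. \tag{6}$$

*Step 2: a weighted energy bound.* For $y\in\mathbb R$, let $J(y)=\pi(g\mathbf 1\{h>y\})$. Since $\mathbb E[\Delta_0\mid X_0]=-g(X_0)$, and $h_0,h_1$ have the same law,

$$J(y)=\mathbb E_\pi\big[(h_1-y)_+-(h_0-y)_+-\mathbf 1\{h_0>y\}\Delta_0\big]. \tag{7}$$

This is a discrete form of Tanaka's formula. The integrand is nonnegative by convexity. Using also $\pi(g)=0$ and $\|g\|_1\le1$, we get

$$0\le J\le\tfrac12,\qquad\int J(y)\,dy=\pi(gh)\le H.$$

Take $y=h(x)$ in (7) and keep only the event $X_0=x$. This gives $\pi(x)\mathbb E_x(\Delta_0)_+\le1/2$. The same argument for $-g$ bounds the negative part, and (i) follows.

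Let $\rho(y)=L+\mathrm{dist}(y,Z)$ and $u=\rho\circ h$. Choose $\phi$ with $\phi''=1/\rho$. As in (7),

$$\mathbb E_\pi\big[\phi(h_1)-\phi(h_0)-\phi'(h_0)\Delta_0\big]=\pi\big(g\,\phi'(h)\big)=\int\frac{J(y)}{\rho(y)}\,dy.$$

Split the integral according to whether $\mathrm{dist}(y,Z)\le H$. It is at most

$$\frac12\cdot2k\int_0^H\frac{dr}{L+r}+\frac{H}{L+H}\le K(H).$$

Between $h_0$ and $h_1$ we have $\rho\le u(X_0)+|\Delta_0|$, because $\rho$ is 1-Lipschitz. Taylor's formula therefore yields

$$\mathbb E_\pi\frac{\Delta_0^2}{u(X_0)+|\Delta_0|}\le2K(H). \tag{8}$$

*Step 3: the oscillation over a run.* The process $h_t-h_0+\sum_{i<t}g(X_i)$ is a martingale with increments $\Delta_t+g(X_t)$. Also $\mathbb E_\pi\sum_{t<L}|g(X_t)|\le L$. Davis' inequality gives

$$\mathbb E_\pi R\le CL+C\,\mathbb E_\pi\Big(\sum_{t<L}\Delta_t^2\Big)^{1/2}.$$

For $t<L$ we have $u(X_t)+|\Delta_t|\le L+D+3R$. By (6), the mean of the right side is at most $U:=L+7\mathbb E_\pi R$. Cauchy–Schwarz, stationarity and (8) give

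$$\mathbb E_\pi\Big(\sum_{t<L}\Delta_t^2\Big)^{1/2}\le\Big(\mathbb E_\pi\sum_{t<L}\frac{\Delta_t^2}{u(X_t)+|\Delta_t|}\Big)^{1/2}U^{1/2}\le\sqrt{2LK(H)U}.$$

Thus $U\le CL+C\sqrt{LK(H)U}$. Since $U$ is finite and $K(H)\ge1$, it follows that $U\le CLK(H)$. In particular,

$$\mathbb E_\pi R\le CLK(H),\qquad\mathbb E_\pi\max_{t<L}u(X_t)\le CLK(H). \tag{9}$$

As $\sum_xf(x)=\mathbb E_\pi|\Delta_0|\le\mathbb E_\pi R$, this proves (ii).

*Step 4: from a weight to a reset law.* Let $w:S\to(0,\infty)$ and $M=\mathbb E_\pi\max_{t<L}w(X_t)$. We construct a probability vector $q'$ with

$$\mu_{q'}(x)\ge\pi(x)w(x)/M\qquad\text{for all }x. \tag{10}$$

For $r\ge0$, let $T_r=\min\{t\ge0:w(X_t)>r\}$ and $\nu_r(x)=\mathbb P_\pi(T_r<L,\ X_{T_r}=x)$. If $w(x)>r$, every visit to $x$ before time $L$ occurs at one of the times $T_r,\dots,T_r+L-1$, and forces $T_r<L$. By the strong Markov property,

$$L\pi(x)\mathbf 1\{w(x)>r\}\le\sum_{t<L}(\nu_rP^t)(x).$$

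The measure $\int_0^\infty\nu_r\,dr$ has total mass $M$. Let $q'$ be its normalization. Integrating the last display over $r$ gives (10).

*Step 5: the choice of weight.* Define

$$a(x)=\max_{y:P(x,y)>0}|h(y)-h(x)|,\qquad b(x)=\mathbb E_x\frac{\Delta_0^2}{u(x)+|\Delta_0|},\qquad w=u+a.$$

Then $v_g^2/w\le b$, and $\pi(b)\le2K(H)$ by (8). If $a(x)>u(x)$, the transition attaining $a(x)$ contributes at least $pa(x)/2$ to $b(x)$. Hence $w\le2u+2b/p$ everywhere. By (9),

$$M\le2\,\mathbb E_\pi\max_{t<L}u(X_t)+\frac{2L}{p}\pi(b)\le\frac{CLK(H)}p.$$

Take $q=(q'+\pi)/2\in\mathcal Q$. By (2) and (10),

$$W(g,q)\le\frac{2M}{L}\,\pi(v_g^2/w)\le\frac{CK(H)^2}{p}.\qquad\square$$

**Proof of Theorem 1:**

Let $\mathcal H$ be the space of mean zero functions with norm $\sigma$. By (5), Lemma 1(iii) and homogeneity, each $g\in\mathcal H$ admits $q_g\in\mathcal Q$ with

$$W(g,q_g)\le B\sigma(g)^2,\qquad B=CK^2/p.$$

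The function $W$ is continuous on $\mathcal H\times\mathcal Q$. After doubling $B$, we may take $q_g$ to be the first suitable member of a fixed dense sequence in $\mathcal Q$. Then $g\mapsto q_g$ is measurable.

Write the quadratic form $W(\cdot,q)$ as $\langle g,A_qg\rangle$. Let $\Sigma$ range over the positive semidefinite operators on $\mathcal H$ with trace one. The function $\mathrm{tr}(A_q\Sigma)$ is continuous, convex in $q$ and linear in $\Sigma$, and both domains are compact and convex. By the minimax theorem,

$$\min_{q\in\mathcal Q}\max_{\sigma(g)=1}W(g,q)=\max_\Sigma\min_{q\in\mathcal Q}\mathrm{tr}(A_q\Sigma). \tag{11}$$

Fix $\Sigma$, and let $G$ be a centered Gaussian element of $\mathcal H$ with covariance $\Sigma$. For each $x$, $v_G(x)$ is the Euclidean norm of a centered Gaussian vector. If $\zeta_i$ are standard normal and $\beta_i\ge0$ sum to one, concavity gives

$$\mathbb E\Big(\sum_i\beta_i\zeta_i^2\Big)^{1/2}\ge\sum_i\beta_i\,\mathbb E|\zeta_i|\ge2^{-1/2}.$$

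Therefore $\mathbb Ev_G(x)^2\le2(\mathbb Ev_G(x))^2$.

Put $q=\mathbb Eq_G\in\mathcal Q$, so that $\mu_q=\mathbb E\mu_{q_G}$. By Cauchy–Schwarz,

$$\frac{\mathbb Ev_G(x)^2}{\mu_q(x)}\le\frac{2(\mathbb Ev_G(x))^2}{\mathbb E\mu_{q_G}(x)}\le2\,\mathbb E\frac{v_G(x)^2}{\mu_{q_G}(x)}.$$

Multiply by $\pi(x)^2/L$ and sum over $x$. This gives

$$\mathrm{tr}(A_q\Sigma)=\mathbb EW(G,q)\le2\,\mathbb EW(G,q_G)\le2B\,\mathbb E\sigma(G)^2=2B.$$

The theorem follows from (11). $\square$

**Proof of Corollary 1:**

The operator $\bar P=L^{-1}\sum_{t<L}P^t$ is a contraction on $L^2(\pi)$, and $\bar P(I-P)=(I-P^L)/L$. Let $V$ be the span of the right singular vectors of $I-P$ for $\gamma_{j+1},\dots,\gamma_s$. The space $(I-P)V$ has dimension $s-j$, and on it $\bar P$ has norm at most $2/(L\gamma_{j+1})\le1/4$. So at most $j$ singular values of $\bar P$ exceed $1/4$.

Suppose there are $m\ge j$ disjoint traps. Their normalized indicators $e_i$ are orthonormal, and $\langle e_i,\bar Pe_i\rangle>1/2$. The sum of these inner products is at most the sum of the $m$ largest singular values of $\bar P$. Thus $m/2<j+(m-j)/4$, that is, $m<3j$.

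The second claim follows from Theorem 1, since $\gamma_{j+1}\le2$ gives $\lceil8/\gamma_{j+1}\rceil\le10/\gamma_{j+1}$. $\square$

Call a stochastic matrix $P'$ *close* if $|P'-P|\le P/(10L)$ entrywise and its stationary law satisfies $|\log(\pi'/\pi)|\le1/10$. The first condition makes $P'$ irreducible, with the same support as $P$.

**Lemma 2.** *If $P$ satisfies (A1)–(A3), then a close matrix satisfies (A1) with $p/2$, (A2′) with $k$, and (A3) with $2\tau$.*

**Proof.** The first claim is clear. The probability in (1) for $P'$ is at most $e^{1/5}(1+\frac1{10L})^L<3/2$ times that for $P$. So a strong trap of $P'$ is a trap of $P$. Finally,

$$\sigma'(f)^2\le e^{1/10}\sigma(f)^2\le e^{1/10}\tau\,\mathcal E(f)\le\tfrac{10}9e^{1/5}\tau\,\mathcal E'(f)\le2\tau\,\mathcal E'(f).\qquad\square$$

We also need a standard identity. Let $P',P''$ be irreducible, and let $h'_g$ solve the Poisson equation for $P'$. Applying $\pi''$ to that equation gives

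$$\pi''(g)-\pi'(g)=\pi''\big((P''-P')h'_g\big). \tag{12}$$

**Proof of Theorem 2:**

*Interpolation.* Reveal the $sn$ samples in $n$ sweeps. Each sweep reveals one sample from every state, in an independent uniformly random order. Let the $i$-th revealed sample be a transition from $x_i$ to $y_i$, and let $\mathcal F_i$ be generated by the first $i$ of these pairs.

Put $P_0=P$, and obtain $P_i$ from $P_{i-1}$ by adding $(\delta_{y_i}-P(x_i,\cdot))/n$ to row $x_i$. Each $P_i$ is stochastic, and $P_{sn}=\hat P$.

If $P(x,y)>0$, the values of $P_i(x,y)/P(x,y)-1$ are the partial sums of $n$ independent centered variables. These are bounded by $1/(pn)$, and their variances sum to at most $1/(pn)$. By Freedman's inequality, outside an event of probability $2s^2e^{-4\ell}$,

$$|P_i-P|\le\eta P\quad\text{for all }i,\qquad\eta:=C\sqrt{\ell/(pn)}. \tag{13}$$

A large enough constant in the condition on $n$ ensures that $L\eta\le1/10$ and $pn\ge32$.

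*One step.* Suppose that $P'=P_{i-1}$ is close. An entry decreases by at most $P(x,y)/n$ in one step, so $P''=P_i$ is irreducible.

For $z\in S$, let $g_z=\mathbf 1_z/\pi'(z)-1$, let $h^z$ be its Poisson solution for $P'$, and put

$$f_z(x)=\pi'(x)\sum_yP'(x,y)|h^z(y)-h^z(x)|.$$

Under $\pi'$, the function $g_z/2$ has $L^1$ norm at most $1$ and variance at most $1/(4\pi'(z))$. By (5) and Lemma 2, Lemma 1 applies to it with $H=\tau/\pi_{\min}$. Therefore

$$f_z(x)\le2,\qquad\sum_xf_z(x)\le CLK_*. \tag{14}$$

Write $x=x_i$ and

$$\xi_z=\frac{\pi'(x)}n\big(h^z(y_i)-Ph^z(x)\big).$$

On the support of $P(x,\cdot)$ we have $\pi'(x)|h^z(y)-h^z(x)|\le2f_z(x)/p$. Also $P\le2P'$. Thus, conditionally on $\mathcal F_{i-1}$ and $x_i$,

$$\mathbb E\xi_z=0,\qquad|\xi_z|\le\frac8{pn}\le\frac14,\qquad\mathbb E\xi_z^2\le\frac{4f_z(x)^2}{pn^2}. \tag{15}$$

Identity (12) for $g_z$ reads

$$\frac{\pi''(z)}{\pi'(z)}-1=\frac{\pi''(x)}{\pi'(x)}\,\xi_z.$$

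The case $z=x$ gives $\pi''(x)/\pi'(x)=1/(1-\xi_x)$. Hence

$$\Lambda_i:=\log\frac{\pi''(z)}{\pi'(z)}=\log\Big(1+\frac{\xi_z}{1-\xi_x}\Big)$$

satisfies $|\Lambda_i|\le2|\xi_z|$ and $|\Lambda_i-\xi_z|\le2(\xi_z^2+|\xi_z\xi_x|)$. By (14), (15) and Cauchy–Schwarz, both $\mathbb E\xi_z^2$ and $\mathbb E|\xi_z\xi_x|$ are at most $8f_z(x)/(pn^2)$.

Given $\mathcal F_{i-1}$, the state $x_i$ is uniform among the $j$ states remaining in the current sweep. Averaging over it and using (14), we get

$$\big|\mathbb E[\Lambda_i\mid\mathcal F_{i-1}]\big|+\mathbb E[\Lambda_i^2\mid\mathcal F_{i-1}]\le\frac{CLK_*}{j\,pn^2}. \tag{16}$$

*Summation.* Stop the process at the first index $T$ for which $P_T$ is not close, or at $sn$ if there is none. Since $\sum_{j\le s}1/j\le2\ell$, the bounds (16) sum to at most $b:=CLK_*\ell/(pn)$.

Apply Freedman's inequality to the martingale part of the stopped sum $\sum_i\Lambda_i$, for each $z$. Let $\pi_i$ be the stationary law of $P_i$. Outside an event of probability $2se^{-4\ell}$, for all $z$ and all $i$ up to and including the stopping index,

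$$\Big|\log\frac{\pi_i(z)}{\pi(z)}\Big|\le b+C\sqrt{b\ell}+\frac{C\ell}{pn}\le C\ell\sqrt{\frac{LK_*}{pn}}\le\frac1{10}. \tag{17}$$

The last two inequalities use the condition on $n$.

The two exceptional events have total probability at most $\delta$. Outside them, (13) and (17) show that the matrix at the stopping index is close. Hence no index $T$ exists, $\hat P$ is close, and (3) holds. $\square$

**Proof of Theorem 3:**

We have $n\ge N/(4s)$ and $N'\ge N/2$. Condition on a pilot for which $\hat P$ is close and (3) holds. By the preceding proof, such pilots have probability at least $1-\delta$.

Write $\hat h=\hat h_g$. Let $\mu$ and $\hat\mu$ be the occupation laws of a run started from $\hat q$, under $P$ and $\hat P$ respectively. We have $\hat\sigma(g)\le2\sigma(g)$ and $K(2\tau)\le2K$. By Lemma 2, we may apply Theorem 1 and Lemma 1(ii) to $\hat P$. With the minimizing property of $\hat q$, they give

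$$\hat W(g,\hat q)\le\frac{CK^2\sigma(g)^2}p,\qquad F:=\sum_{x,y}\hat\pi(x)\hat P(x,y)|\hat h(y)-\hat h(x)|\le CLK\sigma(g). \tag{18}$$

*Variance.* The difference $\hat\theta(g)-\hat\pi(g)$ is the mean of $N'$ independent copies of

$$\hat Y=\frac1L\sum_{t<L}\omega(X_t)\big(\hat h(X_{t+1})-\hat P\hat h(X_t)\big).$$

If the run followed $\hat P$, the second moment of $\hat Y$ would be $\hat W(g,\hat q)$. The probability of any path of $L$ transitions under $P$ is at most $(1-\frac1{10L})^{-L}\le2$ times its probability under $\hat P$. Hence

$$\mathrm{Var}\,\hat\theta(g)\le\frac{2\hat W(g,\hat q)}{N'}\le\frac{CK^2\sigma(g)^2}{pN}.$$

*Bias.* We have $\mathbb E\hat Y=\sum_x\mu(x)\omega(x)\,(P-\hat P)\hat h(x)$. By (12), $\pi(g)-\hat\pi(g)=\pi((P-\hat P)\hat h)$. Subtracting,

$$\mathbb E\hat\theta(g)-\pi(g)=\sum_x\Big(\frac{\mu(x)}{\hat\mu(x)}-\frac{\pi(x)}{\hat\pi(x)}\Big)\hat\pi(x)\,(P-\hat P)\hat h(x).$$

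By (13), $|\mu/\hat\mu-1|\le2L\eta$. Together with (3), this bounds the absolute value of the bracket by $C\ell(L+K_*)/\sqrt{pn}$. The rows of $P-\hat P$ sum to zero and $|P-\hat P|\le2\eta\hat P$, so

$$\sum_x\hat\pi(x)\big|(P-\hat P)\hat h(x)\big|\le2\eta F.$$

The absolute bias is therefore at most

$$\frac{C\ell^2(L+K_*)}{pn}\,F\le CK\sigma(g)\frac{N_0}N.$$

This proves (4).

For Section 5.2, apply Lemma 1 to $\hat P$ and the function $(\mathbf 1_B-\hat\pi(B))/(2\hat\pi(B))$. Its $L^1(\hat\pi)$ norm is at most $1$ and its variance is at most $1/(4\hat\pi(B))$, so (5) permits $H=\tau/\pi(B)$. Thus (18) holds for $g=\mathbf 1_B$ with $K(\tau/\pi(B))\pi(B)$ in place of $K\sigma(g)$. The rest of the proof is unchanged. $\square$

**Proof of Theorem 4:**

Let $Q_{\min}$ be the least positive value of $\pi(x)P(x,y)$. Join a minimizer of $f$ to a maximizer by a simple directed path, and apply Cauchy–Schwarz along it. This gives

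$$\sigma(f)^2\le\tfrac14(\max f-\min f)^2\le\frac{s}{Q_{\min}}\,\mathcal E(f). \tag{19}$$

*(a)* In Section 4.1, let $m$ be the largest even integer with $p^{-6m}\le\tau$. Then $m\ge6$ and $p^{-12m}>\tau$. Since $2p\le p^{2/3}$,

$$m\ge\frac{\log\tau}{12\log(1/p)},\qquad(2p)^{m/2}\le p^{m/3}\le\tau^{-1/36}\le\frac1L. \tag{20}$$

Take $\alpha=c_0\min\{(pN)^{-1/2},(km)^{-1}\}$, where $c_0\le1/2$ is a small absolute constant.

All climbing probabilities lie in $[p,1/2]$, so (A1) holds. A set containing no hub is left in one step with probability at least $1/2$. Every trap therefore contains a hub, and (A2) holds.

Group each hub with its outgoing ladders. Balancing the stationary flow between adjacent groups shows that the mass of hub $i$ is proportional to $e^{\pm\beta(i-(k+1)/2)}$, where $\beta=\alpha m/2\le1/k$. Each ladder has at most half the mass of its starting hub. So every hub has mass at least $1/(2ek)$, and $Q_{\min}\ge p^m/(22k)$. As $s\le3km$,

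$$s/Q_{\min}\le66k^2mp^{-m}\le k^2p^{-3m}\le\tau.$$

By (19), (A3) holds.

Pair hub $i$ with hub $k+1-i$ and use $\sinh y\ge y$ for $y\ge0$. The stationary laws $\pi_\pm$ of the two chains satisfy

$$\pm\pi_\pm(g)\ge\frac{\beta\sum_i|i-\frac{k+1}2|}{2k\sqrt e}=\frac{\beta\lfloor k^2/4\rfloor}{2k\sqrt e}\ge\frac{\alpha km}{34}. \tag{21}$$

The two chains differ only on the perturbed rungs. One transition from such a rung contributes at most $Cp\alpha^2$ to the Kullback–Leibler divergence. From any reset state, the mean number of these transitions before the first visit to a hub is at most $2$. The rest of the run enters a ladder at most $L$ times, and each entry produces at most $2(2p)^{m/2}$ such transitions on average. By (20), the mean number per run is at most $4$.

The reset rule is the same function of the past under both chains. By the chain rule, the divergence between the two laws of all observations is at most $CNp\alpha^2$, which is at most $1/2$ for small $c_0$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, under one of the chains, the estimate fails to have the sign of $\pi_\pm(g)$ with probability at least $1/4$. The claim follows from (20) and (21).

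*(b)* In Section 4.2, all positive transition probabilities are at least $1/4$, and every trap contains a root. A vertex at depth $i$ has $4^{-i}$ times the stationary mass of its root. Balancing the flow between the trees gives

$$\pi(g)=\frac{r_2}{r_1+r_2}\in\Big\{\frac13,\frac23\Big\}.$$

Each root has mass at least $1/6$, so $\pi_{\min}\ge4^{-d}/6\ge s^{-2}$. By (19), (A3) holds with $\tau=4s^3$.

Run the scheme on the reducible chain with no marked leaves. Each visit to a root leads to a leaf before the next such visit with probability $2^{-d}$. So the mean number of leaves from which a transition is observed is at most $N(1+L2^{-d})\le2N$. One of the events "the output is at most $1/2$" and "the output exceeds $1/2$" has probability at least $1/2$. Choose $(r_1,r_2)$ so that this event means an error of at least $1/6$.

Now mark an independent uniform leaf in each tree. Couple the marked and unmarked simulations until a transition from a marked leaf is observed. This happens with probability at most $2N2^{-d}\le1/4$. Averaged over the marks, the error is therefore at least $1/6$ with probability at least $1/4$. The same holds for some fixed choice of marks. $\square$
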